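\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,latexsym}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\vare}{\varepsilon}
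\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Testing a random field against finitely many factors in discrete time
       Gaussian HJM type interest rate models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether forward rates observed over $K$ periods at $L+1$ times to maturity can tell a random field model from a model with $L+r$ factors. All models are Gaussian and arbitrage free, with deterministic time homogeneous volatilities and a common bound on drifts and initial curves. For stable autoregressive fields with parameters in a compact set, and $L=o(K)$, the critical order of $r$ is $K^{1/5}$. Below it an explicit test is uniformly consistent, and above it no test is asymptotically better than guessing. In particular, one path of the short rate separates these fields from all such finite factor models with probability one. The condition $L=o(K)$ is needed even for $r=1$. If the factor model is specified in advance, the critical order is $K^{1/2}$, for every $L$.
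\end{abstract}

\section{Introduction}

This paper is about the choice between two kinds of forward rate models. In the classical models of Heath, Jarrow and Morton \cite{HJM} (HJM), finitely many factors move the whole curve. In random field models each maturity receives a shock of its own. G\'all, Pap and van Zuijlen \cite{GPZ} introduced a discrete time model of the second kind. In \cite{GPZ14} they estimated all of its parameters, and named goodness of fit tests and the comparison of models as the purpose of that work. We determine how many factors can be ruled out when the data come from their model.

We first describe a framework containing both kinds. Let $f_{k,\ell}$ be the forward rate at date $k\in\ZZ_+$ with time to maturity $\ell\in\ZZ_+$, so that the bond maturing at $k+\ell$ costs $\exp(-\sum_{j<\ell}f_{k,j})$ at date $k$. The initial curve is deterministic, and
\begin{equation}\label{model}
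 f_{k,\ell}=f_{k-1,\ell+1}+\alpha_\ell+\langle\sigma_\ell,\eta_k\rangle,
 \qquad k\in\NN,\quad \ell\in\ZZ_+ .
\end{equation}
Here $\eta_k=(\eta_{k,i})_{i\in\ZZ_+}$, all $\eta_{k,i}$ are independent and standard normal, and the volatilities $\sigma_\ell$ are deterministic vectors in $\ell^2(\ZZ_+)$. The standard basis of this space is $e_0,e_1,\dots$ A market price of risk $\lambda\in\ell^2(\ZZ_+)$ defines the discount factors
\[
 M_0=1,\qquad
 M_k=M_{k-1}\exp\big(-f_{k-1,0}+\langle\lambda,\eta_k\rangle-|\lambda|^2/2\big).
\]
Put $\Sigma_\ell=\sum_{j<\ell}\sigma_j$. Discounted bond prices are martingales exactly when
\begin{equation}\label{noarb}
 \sum_{j<\ell}\alpha_j=\tfrac12|\Sigma_\ell|^2-\langle\lambda,\Sigma_\ell\rangle,
 \qquad \ell\in\NN .
\end{equation}
Every model below satisfies this no-arbitrage condition. We also fix $\kappa\geq1$ and require
\begin{equation}\label{bounded}
 |\alpha_\ell|\leq\kappa,\qquad |f_{0,\ell}|\leq\kappa,\qquad \ell\in\ZZ_+ .
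\end{equation}

Let $\cM_d$ be the class of models with at most $d$ factors, that is, those in which $\lambda$ and all $\sigma_\ell$ lie in a subspace of dimension $d$. No parametric form or smoothness of $\ell\mapsto\sigma_\ell$ is assumed. The \emph{stable autoregressive field} of \cite{GPZ,GPZ14} is the model with
\begin{equation}\label{AR}
 \sigma_\ell=\beta\sum_{i=0}^{\ell}\varrho^{\ell-i}e_i,\qquad
 \lambda=\frac1\beta\sum_{j=0}^J b_j\sigma_j,\qquad \beta\neq0,\quad|\varrho|<1 .
\end{equation}
Its drift is bounded, and we take $\kappa$ so large that \eqref{bounded} holds. As in \cite{GPZ14}, the sample is a rectangle $(f_{k,\ell})_{0\leq k\leq K,\,0\leq\ell\leq L}$.

The sample reveals the increments $f_{k,\ell}-f_{k-1,\ell+1}$ for $\ell<L$. Their covariance matrix is singular if there are fewer than $L$ factors, whereas $L$ factors reproduce their law exactly. Our main goal is to find out what can be said about $L+r$ factors. For $L=o(K)$ we show that all of $\cM_{L+r}$ can be rejected if $r=o(K^{1/5})$, and that this is impossible if $r/K^{1/5}\to\infty$. Thus the number of factors that can be excluded tends to infinity even if only the short rate is observed.

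Let us recall the related literature. Random field models go back to Kennedy \cite{Ken}, Goldstein \cite{Gol} and Santa-Clara and Sornette \cite{SS}, and the singular covariance matrices of factor models are a standard argument in their favour. In the other direction, Kerkhof and Pelsser \cite{KP} showed that discrete string models for finitely many rates are observationally equivalent to factor market models. F\"ul\"op and Pap \cite{FP} constructed optimal tests for $\varrho$ within the autoregressive family. The number of driving Brownian motions of an It\^o process is studied in \cite{JLT,JP}, the rank of a covariance operator in \cite{CP}, and the number of factors in bond markets in \cite{CG,Sch}. Several of these works allow stochastic volatility or measurement errors, which we do not. They infer the dimension from a covariance matrix of the observed coordinates, so it cannot exceed the number of those coordinates. We know of no earlier test which passes this limit for HJM models. Benth and Kr\"uhner \cite{BK} approximate forward curves in norm by arbitrage free finite dimensional models. Our approximation result concerns the law of the sample instead.

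Section \ref{results} defines the test and states the theorems, and Section \ref{discussion} discusses them. The proofs are in Appendix A. Appendix B contains the auxiliary lemmas that do not involve the model.

\section{The test and results}\label{results}

The integers $L,r\geq0$ may depend on $K$, and all limits are taken as $K\to\infty$. A model and the law of the sample under it are denoted by the same symbol. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\TV\in[0,1]$ for the total variation distance. For two classes of models put
\[
 \err_K(\cG,\cM)=\inf_\psi\Big\{\sup_{\bP\in\cG}\bP(\psi=1)+\sup_{\bQ\in\cM}\bQ(\psi=0)\Big\},
\]
where $\psi$ runs over all tests based on the sample.

Our test applies to more fields than \eqref{AR}. Let $C=(\langle\sigma_\ell,\sigma_{\ell'}\rangle)_{\ell,\ell'\geq0}$. We call a family $\cG$ of models \emph{regular} if it has the following two properties.
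\begin{itemize}
\item Each member satisfies \eqref{bounded} and $\kappa^{-1}I\leq C\leq\kappa I$.
\item For some $p$ and all $K\geq2$ there is a set $\cG_K\subset\cG$ of at most $K^p$ models such that the matrix $C$ of any member of $\cG$ is within $1/K$, in operator norm, of that of a member of $\cG_K$.
\end{itemize}
For \eqref{AR} we have $C=\beta^2(I-\varrho S)^{-1}(I-\varrho S^\top)^{-1}$, where $S$ is the shift. Hence these fields form a regular family, for a suitable $\kappa$, when $(\beta,\varrho,b_0,\dots,b_J)$ ranges over a compact set on which $\beta\neq0$ and $|\varrho|<1$. This is the parameter set of \cite{GPZ14}.

To define the test, let
\[
 n=\lfloor K/4\rfloor,\qquad m=2r+2,\qquad N=\lfloor n/(5m)\rfloor,\qquad
 \theta=\log\frac{K}{\max(L,m^5)} .
\]
We use the observable variables
\[
 X_{k,\ell}=f_{k,\ell}-f_{k-1,\ell+1}\quad(\ell<L),\qquad Z_k=f_{k,L}-f_{k-1,L}.
\]
Let $X$ be the $2n\times L$ matrix formed by the first $2n$ dates, and let $\widehat C$ be the sample covariance matrix of its rows. Put
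\[
 z=n^{-1/2}(Z_1,\dots,Z_n)^\top,\qquad z'=n^{-1/2}(Z_1,\dots,Z_{2n})^\top .
\]

Choose $N$ disjoint bands, each consisting of $m$ consecutive frequencies $2\pi j/n$ in $(\pi/2,\pi)$. Let $P_i$ be the orthogonal projection of $\RR^n$ onto the span of the sines and cosines of the $i$th band. For a symmetric matrix $G$ define the seminorm
\[
 \|G\|_*^2=\sum_{i=1}^N\big\{(\tr P_iG)^2+2\|P_iGP_i\|_F^2\big\}.
\]
Writing $\Gamma^{\bP}$ for the covariance matrix of $z$ under $\bP$, our main statistic is
\[
 T=\min_{\bP\in\cG_K}T(\Gamma^{\bP}),\qquad\text{where}\quad
 T(G)=\|zz^\top-G\|_*^2-2\sum_{i=1}^N|P_iz|^4 .
\]

We need two auxiliary statistics. For $1\leq j<n$ let $Q_j$ project $\RR^{2n}$ onto the sine and cosine of frequency $\pi j/n$. Let $W_j=\|Q_jX\|_F^2$, let $\overline W$ be the average of the $W_j$, and put
\[
 U=\sum_{j=1}^{n-1}|Q_jz'|^2(W_j-\overline W),\qquad
 V=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac1n\sum_{k=1}^{4n}Z_k\ee^{-\ii k\omega}\Big|^{16}d\omega .
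\]
The test $\psi_K$ accepts the random field ($\psi_K=0$) if and only if
\begin{equation}\label{test}
 V\leq\theta,\qquad \frac{I}{2\kappa}\leq\widehat C\leq2\kappa I,\qquad
 U\leq\frac{n}{100\kappa^2},\qquad T\leq\frac{n}{1000\kappa^2m^2}.
\end{equation}
For $L=0$ the two middle conditions are omitted. The test uses neither $\lambda$ nor the initial curve beyond maturity $L$.

\begin{theorem}\label{upper}
Let $\cG$ be regular, $L=o(K)$ and $r=o(K^{1/5})$. Then
\[
 \sup_{\bP\in\cG}\bP(\psi_K=1)+\sup_{\bQ\in\cM_{L+r}}\bQ(\psi_K=0)\to0 .
\]
\end{theorem}

\begin{corollary}\label{short}
Let $\cG$ be regular. There is a Borel set of short rate paths $(f_{k,0})_{k\geq0}$ which has probability one under every model in $\cG$ and probability zero under every model in $\bigcup_d\cM_d$.
\end{corollary}

In the remaining theorems $\bP$ is one fixed field \eqref{AR}, whose parameters and initial curve are known. Let $\cM_d^*$ consist of the models in $\cM_d$ which share with $\bP$ the initial curve, the vectors $\lambda,\sigma_0,\dots,\sigma_{L+J}$, and the numbers $\alpha_\ell$ and $|\Sigma_{\ell+1}|$ for $\ell<K+L$. Such a model has the same risk parameters $b_j$ as $\bP$ and gives the sample the same mean. The one-period log return of each bond in this range of maturities also has the same variance.

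The next two theorems show that both growth conditions in Theorem \ref{upper} are of the right order.

\begin{theorem}\label{lower}
Let $L$ be arbitrary and $r/K^{1/5}\to\infty$. Then
\[
 \err_K(\{\bP\},\cM^*_{L+r})\to1 ,
\]
and hence also $\err_K(\{\bP\},\cM_{L+r})\to1$.
\end{theorem}

\begin{theorem}\label{wide}
If $\liminf L/K>0$, then $\liminf\err_K(\{\bP\},\cM_{L+1})>0$. If $L/K\to\infty$, then $\err_K(\{\bP\},\cM_{L+1})\to1$.
\end{theorem}

Finally, we determine how many factors a single model needs in order to imitate the field.

\begin{theorem}\label{single}
Let $L$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] If $r=o(K^{1/2})$, then $\inf_{\bQ\in\cM_{L+r}}\TV(\bP,\bQ)\to1$.
\item[\textup{(ii)}] If $r/K^{1/2}\to\infty$, then $\inf_{\bQ\in\cM^*_{L+r}}\TV(\bP,\bQ)\to0$.
\end{enumerate}
\end{theorem}

\section{Discussion of the results}\label{discussion}

For $L=o(K)$ there are three ranges of $r$. Below $K^{1/5}$, one test rejects all models with $L+r$ factors. Between $K^{1/5}$ and $K^{1/2}$, each of them can be rejected by a test of its own, but no test rejects them all. Above $K^{1/2}$, some of them cannot be told from the field at all.

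The information comes from the edge $\ell=L$ of the sample, which also gives rise to a separate term in the likelihood of \cite{GPZ14}. The rate $f_{k,L}$ has accumulated shocks at the maturities $L,\dots,L+k-1$. By time homogeneity, the difference between the covariance matrix of this series and its diagonal shift has rank at most the number of factors. This is the displacement rank of Kailath, Kung and Morf \cite{KKM}.

We show that a small displacement rank forces a squared discrepancy of order at least $K/m^2$ from the field, located inside frequency bands of $m$ frequencies. A test designed for one alternative detects it as soon as it diverges, which explains the exponent $1/2$. The statistic $T$ does not know the direction of the discrepancy, and its noise is of order $\sqrt{Km}$. Comparing this with $K/m^2$ gives the exponent $1/5$.

Theorem \ref{lower} uses the second moment method for mixtures (see \cite{IS}). We concentrate the variance of the field on few factors by means of quadrature rules. We then hide the resulting error by random Fourier phases, a device familiar from surrogate data methods \cite{Th}. One further factor restores the no-arbitrage drift exactly.

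A factor model may also try to reuse at long maturities the $L$ factors that drive the observed increments. The statistic $U$ detects this if $L=o(K)$. By Theorem \ref{wide} no test does so consistently when $K$ and $L$ are proportional, which is the sampling scheme of \cite{GPZ14}. Unlike those of Theorem \ref{lower}, the alternatives used for Theorem \ref{wide} have a large market price of risk on one factor. Remark \ref{drift} shows that some restriction on the drift is indispensable in Theorem \ref{upper}.

\vskip5mm
\noindent{\em Related models and future work\nopagebreak}
\vskip2mm

Our proofs use Gaussian shocks, time homogeneity and exact observations. They also use that the volatility of the field does not die out at long maturities, as is the case in \eqref{AR}. Fields with decaying volatility and models with stochastic volatility are not covered.

The volatilities constructed for the lower bounds depend on $K$ and oscillate strongly, so the thresholds may be different if only smooth volatilities are admitted. The constants in \eqref{test} are chosen for the proof, and practical use would require a calibration. We have not determined the limiting error when $r/K^{1/5}$ tends to a positive constant.

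\appendix
\section*{Appendix A: Proofs of the main results}
\renewcommand{\thesection}{A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{remark}{0}

\begin{remark}[Structure of the sample]
\textnormal{The rows of $X$ are independent and identically distributed. Their covariance matrix is the upper left $L\times L$ block $C_L$ of $C$. Iterating \eqref{model} gives
\[
 f_{k,L}=f_{0,L+k}+\sum_{j=1}^k\big(\alpha_{L+k-j}+\langle\sigma_{L+k-j},\eta_j\rangle\big).
\]
With $\tau_0=\sigma_L$ and $\tau_h=\sigma_{L+h}-\sigma_{L+h-1}$ for $h\geq1$, we obtain
\begin{equation}\label{Z}
 Z_k=\EE Z_k+\sum_{j=1}^k\langle\tau_{k-j},\eta_j\rangle,\qquad |\EE Z_k|\leq3\kappa .
\end{equation}
Let $S$ be the $n\times n$ matrix with ones just below the diagonal. The covariance matrix $\Gamma$ of $z$ satisfies
\begin{equation}\label{displ}
 \Gamma-S\Gamma S^\top=\frac1nD,\qquad
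 D=(\langle\tau_{s-1},\tau_{t-1}\rangle)_{s,t\leq n}=(I-S)C^{(L)}(I-S)^\top,
\end{equation}
where $C^{(L)}$ is the block of $C$ with indices $L,\dots,L+n-1$.}
\end{remark}

\noindent{\bf Notation.}
We write $x\lesssim y$ if $x\leq cy$ with a constant that depends only on $\kappa$, $p$ and, in the lower bounds, the fixed field $\bP$. Throughout, $K$ is sufficiently large. Let $\tau_h^\parallel$ be the projection of $\tau_h$ onto the span of $\sigma_0,\dots,\sigma_{L-1}$, and put
\[
 \Delta=\sum_{h<n}|\tau_h^\parallel|^2,\qquad \tG=\EE z'z'^\top .
\]

\noindent{\bf Proof of Theorem \ref{upper}.}
We have $\theta\to\infty$, $\theta\leq\log K$ and $\theta^4\max(L,m^5)=o(n)$. Call a model \emph{tame} if
\[
 \EE V\leq\theta^2\qquad\text{and}\qquad(3\kappa)^{-1}I\leq C_L\leq3\kappa I .
\]
We use three lemmas, which are proved afterwards.

\begin{lemma}\label{rank}
Let $m=o(K)$, and let $\bP$ be a model with $C\geq\kappa^{-1}I$. Let $\bQ\in\cM_{L+r}$ have invertible $C_L$ and $\Delta\leq n/(12\kappa)$. Then
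\[
 \sum_{i=1}^N\|P_i(\Gamma^{\bQ}-\Gamma^{\bP})P_i\|_F^2\geq\frac{n}{1000\kappa^2m^2}.
\]
\end{lemma}

\begin{lemma}\label{trace}
In a tame model, $\tr\tG^j\lesssim\theta^2n$ for $1\leq j\leq8$, and $\|\tG\|\lesssim n^{1/7}$.
\end{lemma}

\begin{lemma}\label{stat}
Under the assumptions of Theorem \ref{upper}, the following hold uniformly over tame models.
\begin{enumerate}
\item[\textup{(i)}] $U=\bar u+o_{\PP}(n)$ for a number $\bar u\geq\Delta/(3\kappa)-o(n)$. For members of $\cG$ we have $\bar u\leq16\kappa^2L$.
\item[\textup{(ii)}] $T(\Gamma^{\bP})=(1+o_{\PP}(1))\|\Gamma-\Gamma^{\bP}\|_*^2+o_{\PP}(n/m^2)$, simultaneously for all $\bP\in\cG_K$.
\end{enumerate}
\end{lemma}

In law, $\widehat C=C_L^{1/2}\widehat IC_L^{1/2}$, where $\widehat I$ is the sample covariance matrix of $2n$ standard normal vectors in $\RR^L$. Since $L=o(n)$, we have $\|\widehat I-I\|\to0$ in probability \cite[Theorem II.13]{DS}.

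Suppose that the true model is in $\cG$. By \eqref{displ}, applied to $4n$ dates, the covariance matrix of $(Z_k)_{k\leq4n}$ has norm at most $16\kappa n$. The Gaussian sum in the definition of $V$ therefore has bounded mean and variance, and $\EE V\lesssim1$. So the model is tame, and the first three conditions in \eqref{test} hold with probability tending to one. By \eqref{displ}, some $\bP\in\cG_K$ has $\|\Gamma-\Gamma^{\bP}\|\leq4/K$, and hence $\|\Gamma-\Gamma^{\bP}\|_*\lesssim1$. Lemma \ref{stat}(ii) gives the fourth condition.

Now let the true model be in $\cM_{L+r}$. If $\EE V>\theta^2$, then $\PP(V\leq\theta)\lesssim\theta^{-1/16}$ by Lemma \ref{poly}(ii). If $C_L$ has an eigenvalue outside $[(3\kappa)^{-1},3\kappa]$, the second condition fails with probability tending to one. It remains to consider tame models. If $\Delta>n/(12\kappa)$, then $U\geq n/(36\kappa^2)-o_{\PP}(n)$, so the third condition fails. Otherwise Lemma \ref{rank} gives
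\[
 \|\Gamma-\Gamma^{\bP}\|_*^2\geq\frac{2n}{1000\kappa^2m^2}\qquad\text{for all }\bP\in\cG_K,
\]
and the fourth condition fails by Lemma \ref{stat}(ii). All these estimates are uniform in the model.
\proofend

\noindent{\bf Proof of Lemma \ref{rank}.}
Put $G=\Gamma^{\bQ}-\Gamma^{\bP}$. Write $D^{\bQ}=D^\parallel+D^\perp$, where $D^\parallel$ is the Gram matrix of the $\tau_h^\parallel$. Then $\tr D^\parallel=\Delta$. Since $C_L$ is invertible, $D^\perp$ has rank at most $r$.

Let $E_i\subset\CC^n$ be spanned by the $m$ vectors $(\ee^{\ii\omega t})_{t\leq n}$ with $\omega$ in the $i$th band. The cyclic shift $Ov=(v_2,\dots,v_n,v_1)^\top$ multiplies these vectors by $\ee^{\ii\omega}$. Choose a subspace of $E_i$ of dimension $m-r-1=m/2$ on which $v_1=0$ and $D^\perp v=0$. Let $\Pi_i$ be the orthogonal projection onto it.

On this subspace $S^\top v=Ov$. Since $|1-\ee^{\ii\omega}|^2\geq2$ in every band,
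\[
 v^*D^{\bP}v\geq\kappa^{-1}|v-Ov|^2\geq2\kappa^{-1}|v|^2 .
\]
Hence \eqref{displ} yields
\[
 \tr G(O\Pi_iO^*-\Pi_i)=\frac1n\tr\Pi_i(D^{\bP}-D^{\bQ})
 \geq\frac1n\Big(\frac m\kappa-\tr\Pi_iD^\parallel\Big).
\]
On $E_i$ the operator $O$ is within $\pi m/n$ of a scalar of modulus one. Thus $\|O\Pi_iO^*-\Pi_i\|_F\leq2\pi m^{3/2}/n$. This Hermitian matrix has its range in $E_i$, where $P_i$ acts as the identity. So the left hand side above is at most $2\pi m^{3/2}n^{-1}\|P_iGP_i\|_F$.

We sum over $i$. As $Nm\geq n/6$ and $\sum_i\tr\Pi_iD^\parallel\leq\Delta\leq Nm/(2\kappa)$, we get
\[
 \sum_i\|P_iGP_i\|_F\geq\frac{N}{4\pi\kappa\sqrt m}.
\]
By the Cauchy--Schwarz inequality the sum of the squares is at least $n/(96\pi^2\kappa^2m^2)$, and $96\pi^2<1000$.
\proofend

\noindent{\bf Proof of Lemma \ref{trace}.}
Let $s(\omega)$ be the variance of $n^{-1}\sum_{k\leq4n}Z_k\ee^{-\ii k\omega}$. By \eqref{Z},
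\[
 n^2s(\omega)=\sum_{t=1}^{4n}\Big|\sum_{h<t}\tau_h\ee^{-\ii h\omega}\Big|^2 .
\]
Jensen's inequality gives $\frac1{2\pi}\int s^8\leq\EE V\leq\theta^2$. Extend $v\in\RR^{2n}$ by zeros and put $\widehat v(\omega)=\sum_kv_k\ee^{-\ii k\omega}$. For every $t\geq2n$,
\[
 \Var\sum_kv_kZ_k=\sum_{j=1}^{2n}\Big|\sum_{h<t}v_{j+h}\tau_h\Big|^2
 \leq\frac1{2\pi}\int|\widehat v(\omega)|^2\Big|\sum_{h<t}\tau_h\ee^{-\ii h\omega}\Big|^2d\omega ,
\]
since the integral equals the same sum over all $j\in\ZZ$. Averaging over $2n<t\leq4n$, we see that $\Gamma'=\Cov z'$ satisfies $v^\top\Gamma'v\leq\frac1{2\pi}\int|\widehat v|^2s$.

Apply this to an orthonormal basis of eigenvectors of $\Gamma'$, for which the functions $|\widehat v|^2$ add up to $2n$. By Jensen's inequality, $\tr\Gamma'^8\leq2n\theta^2$. The matrix $\tG-\Gamma'$ has rank at most one and norm at most $18\kappa^2$. So $\tr\tG^8\lesssim\theta^2n$. The assertions follow from $x^j\leq1+x^8$ and $\theta\leq\log K$.
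\proofend

\noindent{\bf Proof of Lemma \ref{stat}.}
Only finitely many independent standard normal variables $\xi$ are needed to represent the sample. We use the notation of Lemma \ref{wick} and write $z=B\bar\xi$ and $z'=B'\bar\xi$.

(i) We have $|Q_jz'|^2=\tr Q_j\Gamma'+\cW(F_j)$, where $F_j=B'^\top Q_jB'$ and $\|F_j\|_F\leq\tr Q_j\tG$. Since $Q_j$ annihilates constants, $Q_jX$ is centred. Thus $W_j-\EE W_j=\cW(F_j')$, where $F_j'=Q_j\otimes\sum_{\ell<L}\sigma_\ell\sigma_\ell^\top$ does not involve the constant coordinate. The $F_j'$ have mutually orthogonal ranges, and $\|F_j'\|_F^2\lesssim L$.

Put $U_1=\sum_j|Q_jz'|^2(W_j-\EE W_j)$ and $\bar u=\EE U_1$. By Lemma \ref{wick},
\[
 U_1-\bar u=\cW\Big(\sum_j\tr(Q_j\Gamma')F_j'\Big)+\cW\Big(\sum_jF_j\otimes F_j'\Big)
 +4\,\cW\Big(\sum_jF_jF_j'\Big).
\]
In each of the three sums the terms are orthogonal. Therefore
\[
 \Var U_1\lesssim L\sum_j(\tr Q_j\tG)^2\leq2L\tr\tG^2\lesssim\theta^2Ln=o(n^2).
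\]
The $W_j$ are independent and identically distributed with variance $O(L)$. Hence
\[
 |U-U_1|\leq|\overline W-\EE W_1|\,|z'|^2=O_{\PP}(\theta^2\sqrt{Ln})=o_{\PP}(n).
\]

Let $H_\ell$ be the cross covariance matrix of $z'$ and the $\ell$th column of $X$. Its $(k,j)$ entry is $n^{-1/2}\langle\tau_{k-j},\sigma_\ell\rangle$ for $k\geq j$, and zero otherwise. We have $\bar u=2\sum_{j,\ell}\|Q_jH_\ell Q_j\|_F^2$. If $C\leq\kappa I$, this gives
\[
 \bar u\leq4\sum_{\ell<L}\sum_{h<2n}\langle\tau_h,\sigma_\ell\rangle^2\leq16\kappa^2L .
\]
For the lower bound let $v$ run over the $2n$ complex Fourier unit vectors. By Parseval's identity,
\[
 \sum_{\ell<L}\sum_v|v^*H_\ell v|^2
 =2\sum_{\ell<L}\sum_{h<2n}\Big(1-\frac h{2n}\Big)^2\langle\tau_h,\sigma_\ell\rangle^2
 \geq\frac{\Delta}{6\kappa}.
\]
Each of the frequencies $0$ and $\pi$ contributes $|\Cov(v^\top z',X^\top v)|^2\leq3\kappa\|\tG\|=o(n)$. The other frequencies together contribute at most $\bar u/2$. This proves (i).

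(ii) For $G=\Gamma-\Gamma^{\bP}$ we have
\[
 T(\Gamma^{\bP})=\|G\|_*^2+2\langle zz^\top-\Gamma,G\rangle_*+T(\Gamma).
\]
With $\Gamma_i=P_i\Gamma P_i$, the last term is
\[
 \sum_i\big\{(|P_iz|^2-\tr\Gamma_i)^2-4z^\top\Gamma_iz+2\|\Gamma_i\|_F^2\big\}
 =\cW\Big(\sum_iB^\top P_iB\otimes B^\top P_iB\Big).
\]
The matrix $\Omega=BB^\top$ is a principal submatrix of $\tG$. By Lemmas \ref{wick} and \ref{trace},
\[
 \EE T(\Gamma)^2\lesssim\sum_{i,j}\|P_i\Omega P_j\|_F^4\leq\sum_i(\tr P_i\Omega^2)^2
 \leq2m\tr\Omega^4\lesssim\theta^2mn=o(n^2/m^4).
\]

Next, $\langle zz^\top-\Gamma,G\rangle_*=\cW(B^\top G'B)$, where $G'=\sum_i\{\tr(P_iG)P_i+2P_iGP_i\}$ and $\|G'\|_F^2\leq(2m+4)\|G\|_*^2$. As $m^3\lesssim n^{3/5}$, the second moment of this term is at most a constant times
\[
 n^{2/7}m\|G\|_*^2\lesssim n^{-1/10}\|G\|_*^2\,\frac n{m^2}.
\]
Apply Lemma \ref{poly}(i) with a large fixed exponent, and a union bound over $\cG_K$. With probability tending to one, the term is then at most $n^{-1/40}\|G\|_*\sqrt n/m$ in absolute value for all $\bP\in\cG_K$. This proves (ii).
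\proofend

\noindent{\bf Proof of Corollary \ref{short}.}
Take $L=0$ and $r=\lfloor K^{1/6}\rfloor$. Choose $K_i\uparrow\infty$ so that the sum in Theorem \ref{upper} is at most $2^{-i}$ at $K=K_i$. By the Borel--Cantelli lemma, the set of paths with $\psi_{K_i}=0$ for all large $i$ has the required property.
\proofend

\noindent{\bf Proof of Theorem \ref{lower}.}
Given vectors $a_0,\dots,a_{K+L-1}$ with $a_\ell=e_\ell$ for $\ell<L$, put
\begin{equation}\label{alt}
 \sigma_\ell=\beta\sum_{i\leq\ell}\varrho^{\ell-i}a_i\quad(\ell<K+L),\qquad
 \sigma_\ell=0\quad(\ell\geq K+L),
\end{equation}
and $Y_k=\sum_{j\leq k}\langle a_{L+k-j},\eta_j\rangle$. The centred rates $f^\circ=f-\EE f$ satisfy
\begin{equation}\label{recursion}
\begin{aligned}
 f^\circ_{k,\ell}&=f^\circ_{k-1,\ell+1}+\beta\sum_{i\leq\ell}\varrho^{\ell-i}\eta_{k,i},\qquad \ell<L,\\
 f^\circ_{k,L}&=\varrho f^\circ_{k-1,L}+\beta\sum_{i<L}\varrho^{L-i}\eta_{k,i}+\beta Y_k .
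\end{aligned}
\end{equation}
So the centred sample is a linear function of $(\eta_{k,\ell})_{k\leq K,\ell<L}$ and $Y=(Y_k)_{k\leq K}$, and this function does not depend on the $a_\ell$. The field $\bP$ corresponds to $a_\ell=e_\ell$ for all $\ell<K+L$.

For a matrix $F$, extended by zero to nonpositive indices, put
\[
 (\cR F)_{st}=\sum_{j\geq0}F_{s-j,t-j},\qquad R_0=\cR I=\diag(1,\dots,K).
\]
Define $w_k\in\RR^K$ by $w_k(t)=1+\varrho+\dots+\varrho^{k-t}$ for $t\leq k$ and $w_k(t)=0$ for $t>k$.

\begin{lemma}\label{prior}
Let $r/K^{1/5}\to\infty$. There is a random positive semidefinite $K\times K$ matrix $A$ such that
\[
 \TV\big(\EE\cN(0,\cR A),\,\cN(0,R_0)\big)\to0,
\]
and every realization of $A$ has the following properties:
\begin{enumerate}
\item[\textup{(a)}] its rank is at most $r$, and its first $J+1$ rows are those of $I$;
\item[\textup{(b)}] $w_k^\top Aw_k=|w_k|^2$ for $1\leq k\leq K$;
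\item[\textup{(c)}] $\TV(\cN(0,\cR A),\cN(0,R_0))\lesssim\sqrt K/r+1/\log K$.
\end{enumerate}
\end{lemma}

By (a) we can choose $a_L,\dots,a_{K+L-1}$ in the span of $e_L,\dots,e_{L+r-1}$, with Gram matrix $A$ and with $a_\ell=e_\ell$ for $\ell\leq L+J$. Take the initial curve and $\lambda$ of $\bP$, and define the drift by \eqref{noarb}.

The component of $\Sigma_{L+k}$ orthogonal to $e_0,\dots,e_{L-1}$ is $\beta\sum_tw_k(t)a_{L+t-1}$. Hence, by (b), $|\Sigma_\ell|$ is the same as under $\bP$ for $\ell\leq K+L$. By (a) so is $\langle\lambda,\Sigma_\ell\rangle$, because $\lambda$ lies in the span of $e_0,\dots,e_J$. Thus $\alpha_\ell$ is unchanged for $\ell<K+L$, and it is zero afterwards. The model therefore belongs to $\cM^*_{L+r}$.

In this model $Y$ has law $\cN(0,\cR A)$ and is independent of $(\eta_{k,\ell})_{\ell<L}$. By \eqref{recursion} and Lemma \ref{prior}, the mixture $\overline{\bQ}$ of these models satisfies $\TV(\bP,\overline{\bQ})\to0$. Finally, $\err_K(\{\bP\},\cM^*_{L+r})\geq1-\TV(\bP,\overline{\bQ})$.
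\proofend

\noindent{\bf Proof of Lemma \ref{prior}.}
In this proof $n$ and $N$ denote varying powers of two. For a function $g$ write $g^-(x)=g(x-1)$, and for an array $F$ write $F^-_{st}=F_{s-1,t-1}$. Put $\nabla g=g-g^-$ and $\nabla F=F-F^-$. Then $\cR\nabla F=F$ whenever $F$ is supported on positive indices. We also put
\[
 \|F\|_0^2=\sum_{s,t=1}^K\frac{F_{st}^2}{st},\qquad
 \widehat g(\nu)=\frac1n\sum_{x\in\ZZ/n\ZZ}g(x)\ee^{-2\pi\ii\nu x/n}.
\]

\emph{Step 1: quadrature rules.}
Let $q<N\leq n/4$ be powers of two. We claim that there are real functions $g_0,\dots,g_3$ on $\ZZ/n\ZZ$ such that $g_0\geq0$ is nonzero at no more than $3q$ points, and
\begin{gather}
 g_0-1=\nabla g_1,\quad g_1=\nabla g_2,\quad g_2=\nabla g_3,\qquad
 |g_i|\leq(n/q)^i\quad(i=1,2,3),\label{g1}\\
 \sum_{\nu\in\ZZ/n\ZZ}|n^{-i}\widehat g_i(\nu)|^4\lesssim q^{-5}\quad(i=1,2),\qquad
 \sum_{0<|\nu|<N}|\widehat g_0(\nu)|^2\lesssim N/q.\label{g2}
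\end{gather}

Cut the circle into $q$ blocks of length $n/q$. On one block, consider the polytope of nonnegative weights which give the same sums to $1,x,x^2$ as the constant weight $1$. Its vertices have at most three nonzero coordinates, and $1$ is a convex combination of them. So we may draw $g_0$ as a random vertex with $\EE g_0=1$, independently on each block. Define $g_1,g_2,g_3$ by successive summation within the blocks. They vanish at the end of each block by the three moment conditions. This gives \eqref{g1}.

For $i=1,2$, the number $n^{-i}\widehat g_i(\nu)$ is a sum of $q$ independent centred terms of modulus at most $q^{-2}$. Its variance $v_\nu$ satisfies $v_\nu\leq q^{-3}$, and $\sum_\nu v_\nu\leq q^{-2}$ by Parseval's identity. Its fourth absolute moment is at most $3v_\nu^2+q^{-4}v_\nu\leq4q^{-3}v_\nu$. Similarly, for $\nu\neq0$, the number $\widehat g_0(\nu)$ is a sum of $q$ independent centred terms of modulus at most $2/q$. Thus \eqref{g2} holds in expectation. By Markov's inequality we can fix a realization for which it holds.

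\emph{Step 2: a matrix of small rank.}
Fix a smooth $\phi\geq0$ with compact support in $(1/4,1)$ such that $\sum_{i\in\ZZ}\phi(2^{-i}x)^2=1$ for $x>0$. A \emph{piece} is a pair $(n,\cJ)$. Here $n$ is a power of two with $2\leq n<4K$, and $\cJ$ is either $\{0\}$ or $\{N,\dots,2N-1\}$ for a power of two $N\leq n/4$. In both cases we write $N=|\cJ|$. Each value of $N$ occurs in $O(1+\log(K/N))$ pieces. So, for every fixed $\delta>0$,
\begin{equation}\label{sum}
 \sum_{\text{pieces}}(N/K)^\delta=O(1).
\end{equation}

To a piece we attach the largest power of two $q\leq c_0r(N/K)^{1/10}$. By \eqref{sum} we can fix $c_0>0$ so that $\sum_{\text{pieces}}6q\leq r-1$. Note that $q\geq K^{1/10}$ for large $K$. Call the piece \emph{active} if $N>q$. For an active piece, take $g_0,\dots,g_3$ from Step 1, and let $u_j$, $j\in\cJ$, be uniformly distributed on the unit circle. All these phases are independent, also across pieces. For the other pieces put $g_0=1$ and $u_j=1$.

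With $\omega_j=(2j+1)\pi/n$, define for a real function $g$ on $\ZZ/n\ZZ$
\begin{gather*}
 H(g)=\big(u_j\overline u_{j'}\,\widehat g(j-j')\big)_{j,j'\in\cJ},\\
 \Phi(g)_{st}=\frac2n\re\sum_{j,j'\in\cJ}H(g)_{jj'}\,\ee^{\ii(\omega_js-\omega_{j'}t)},
 \qquad s,t\in\ZZ .
\end{gather*}
If $g$ is a unit point mass, $H(g)$ is positive semidefinite of rank one. Also $H(1)=I$, and hence $\|H(g)\|\leq\max|g|$. The vectors $n^{-1/2}(\ee^{\ii\omega_jt})_{t\leq n}$ are orthonormal, so
\begin{equation}\label{Phi}
 \Big(\sum_{s,t=1}^n\Phi(g)_{st}^2\Big)^{1/2}\leq2\sqrt N\max|g| .
\end{equation}
The definition also gives $\Phi(g^-)=\Phi(g)^-$.

Let $\Psi_{st}=\phi(s/n)\phi(t/n)$, let $\circ$ denote the entrywise product, and put
\[
 A'=\sum_{\text{pieces}}\Psi\circ\Phi(g_0),
\]
restricted to $1\leq s,t\leq K$. Each summand is positive semidefinite. Its rank is at most $6q$ if the piece is active, and at most $2N\leq2q$ otherwise. So $A'$ has rank at most $r-1$.

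For $|s-t|<n$ we have $\frac2n\sum_{0\leq j<n/2}\cos\omega_j(s-t)=\delta_{st}$. Therefore
\begin{equation}\label{AI}
 A'-I=\sum_{\text{active}}\Psi\circ\Phi(g_0-1).
\end{equation}
Active pieces have $n>4K^{1/10}$, so this difference vanishes unless $s,t>K^{1/10}$.

\emph{Step 3: summation by parts.}
Consider an active piece. Using \eqref{g1} and the identity $\Psi\circ\nabla F=\nabla(\Psi\circ F)-\nabla\Psi\circ F^-$ three times, we obtain
\begin{align*}
 \cR\big(\Psi\circ\Phi(g_0-1)\big)
 &=\Psi\circ\Phi(g_1)-\nabla\Psi\circ\Phi(g_2^-)\\
 &\quad+\nabla^2\Psi\circ\Phi(g_3^{--})-\cR\big(\nabla^3\Psi\circ\Phi(g_3^{---})\big).
\end{align*}
The arrays $\nabla^i\Psi$ are $O(n^{-i})$ and are supported in $[n/4,n]^2$. Any $F$ with such support satisfies $\|F\|_0\lesssim\|F\|_F/n$ and $\|\cR F\|_0\lesssim\|F\|_F$. The second bound follows from $(\cR F)_{s,s+h}^2\leq n\sum_xF_{x,x+h}^2$ and $\sum_{s\geq n/4}s^{-2}\lesssim1/n$. By \eqref{g1} and \eqref{Phi}, the two terms in the second line thus have $\|\cdot\|_0$-norm $O(\sqrt N/q^3)$.

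Abbreviate $\phi_t=\phi(t/n)$ and $\phi'_t=\phi'(t/n)$. Then $(\nabla\Psi)_{st}=n^{-1}(\phi'_s\phi_t+\phi_s\phi'_t)+O(n^{-2})$, and the error term again contributes $O(\sqrt N/q^3)$. Put
\[
 G_{st}=\phi_s\phi_t\,\Phi(g_1)_{st}-n^{-1}(\phi'_s\phi_t+\phi_s\phi'_t)\,\Phi(g_2^-)_{st},
 \qquad R_1=R_0+\sum_{\text{active}}G .
\]
By \eqref{sum}, for all values of the phases,
\begin{equation}\label{rem1}
 \|\cR A'-R_1\|_0\lesssim\sum_{\text{active}}\sqrt N/q^3\lesssim\sqrt K/r^3\to0 .
\end{equation}

\emph{Step 4: the phases hide $G$.}
Let $\gamma>0$ be a small constant. For an active piece and $|\nu|<N$ put
\[
 h_\nu=\frac1\gamma
 \begin{bmatrix}\widehat g_1(\nu)/n&-\widehat{g_2^-}(\nu)/n^2\\[1mm]
                -\widehat{g_2^-}(\nu)/n^2&0\end{bmatrix},
 \qquad \mathbf H_u=(u_j\overline u_{j'}h_{j-j'})_{j,j'\in\cJ}.
\]
Since $g_1$ and $g_2$ are differences, $h_0=0$. By \eqref{g1} and \eqref{g2},
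\[
 \|\mathbf H_u\|\lesssim q^{-1},\qquad\sum_\nu\|h_\nu\|_F^2\lesssim q^{-2},\qquad
 \sum_\nu\|h_\nu\|_F^4\lesssim q^{-5}.
\]
Given the phases, let $\zeta=(\zeta_j,\zeta'_j)_{j\in\cJ}$ be a circular complex normal vector with covariance matrix $I+\mathbf H_u$. The real vector
\[
 y_t=2\sqrt\gamma\,\re\sum_{j\in\cJ}(\phi_t\zeta_j+\phi'_t\zeta'_j)\ee^{\ii\omega_jt},\qquad1\leq t\leq K,
\]
has covariance matrix $G^0+G$. Here $G^0_{st}=\gamma n(\phi_s\phi_t+\phi'_s\phi'_t)\Phi(1)_{st}$ is positive semidefinite and does not depend on the phases.

The sum of the $G^0$ over all pieces is diagonal, with entries $\gamma\sum_nn(\phi_t^2+\phi_t'^2)=O(\gamma t)$. We fix $\gamma$ so that this sum is at most $R_0/2$. Then $R_1\geq R_0/2$. Moreover, $\cN(0,R_1)$ is the law of the sum of independent vectors $y$, one for each active piece, and an independent $\cN(0,R_0-\sum_{\text{active}}G^0)$ vector. The same recipe with standard vectors $\zeta$ produces $\cN(0,R_0)$.

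The maps $\zeta\mapsto y$ do not involve the phases, and the pieces are independent. Lemma \ref{phase} and \eqref{sum} therefore give
\begin{equation}\label{mix}
 \TV\big(\EE\cN(0,R_1),\cN(0,R_0)\big)\lesssim\sum_{\text{active}}\sqrt{N/q^5}\lesssim\sqrt{K/r^5}\to0 .
\end{equation}
For fixed phases, Lemma \ref{gauss}(ii) gives in the same way
\begin{equation}\label{fixed}
 \TV\big(\cN(0,R_1),\cN(0,R_0)\big)\lesssim\sum_{\text{active}}\sqrt N/q\lesssim\sqrt K/r .
\end{equation}

\emph{Step 5: restoring the drift.}
Put $d_k=w_k^\top(A'-I)w_k$ and $w_0=0$. Then
\[
 d_k-d_{k-1}=(w_k-w_{k-1})^\top(A'-I)(w_k+w_{k-1}).
\]
By \eqref{AI}, an active piece contributes to this the amount
\[
 \frac2n\re\sum_{j\neq j'}u_j\overline u_{j'}\,\widehat g_0(j-j')\,x_j\overline{x'_{j'}},
\]
where
\[
 x_j=\sum_{t\leq k}\varrho^{k-t}\phi_t\ee^{\ii\omega_jt},\qquad
 x'_j=\sum_t(w_k+w_{k-1})(t)\,\phi_t\ee^{\ii\omega_jt}.
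\]
Clearly $|x_j|\lesssim1$. The coefficients in $x'_j$ have bounded total variation, so $|x'_j|\lesssim1/\omega_j\lesssim n/N$. The contribution is centred, and by \eqref{g2} its variance is $O(1/q)$. Hence $\EE(d_k-d_{k-1})^2\lesssim K^{-1/10}\log^2K$.

Let $\vare=(\log K)^{-3}$. By Lemma \ref{poly}(i) and a union bound, the event
\[
 \max_{k\leq K}|d_k-d_{k-1}|\leq\vare^2
\]
has probability tending to one. We condition the phases on it, which changes the mixture in \eqref{mix} by $o(1)$ in total variation.

The piece $(n,\{0\})$ contributes $\frac2n\phi_s\phi_t\cos(\pi(s-t)/n)$ to $A'$. This matrix dominates $v_nv_n^\top$, where $v_n(t)=\sqrt{2/n}\,\phi_t\sin(\pi t/n)\geq0$. Put
\[
 A''=\sum_{4(J+1)\leq n<4K}v_nv_n^\top,\qquad \Theta_k=w_k^\top A''w_k .
\]
Then $0\leq A''\leq A'$, the first $J+1$ rows of $A''$ vanish, and $|A''_{st}|\lesssim(st)^{-1/2}$. It follows that
\[
 |\Theta_k-\Theta_{k-1}|\lesssim\sum_{s\leq k}|\varrho|^{k-s}s^{-1/2}\sum_{t\leq k}t^{-1/2}\lesssim1 .
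\]
We have $w_k(t)\geq1-|\varrho|$ for $t\leq k$. So the term with $k/2<n\leq k$ shows that $\Theta_k\gtrsim k$ for all $k$ above some constant.

Recall that $|d_k|\leq\vare^2k$, and that $d_k=0$ for $k\leq K^{1/10}$. Hence $\varsigma_k=(\vare\Theta_k-d_k)^{1/2}$ is well defined, and $|\varsigma_k-\varsigma_{k-1}|\lesssim\sqrt{\vare/k}$. With $\varsigma_0=\varsigma_{-1}=0$, put
\[
 v(k)=(\varsigma_k-\varsigma_{k-1})-\varrho(\varsigma_{k-1}-\varsigma_{k-2}).
\]
Then $w_k^\top v=\varsigma_k$ and $|v(k)|\lesssim\sqrt{\vare/k}$, and $v(k)=0$ for $k\leq J+1$. Finally, define
\[
 A=A'-\vare A''+vv^\top .
\]
Since $0\leq A'-\vare A''\leq A'$, the matrix $A$ is positive semidefinite and satisfies (a). Property (b) holds by the choice of $\varsigma_k$.

The entries of $A-A'$ are $O(\vare(st)^{-1/2})$, so those of $\cR A-\cR A'$ are $O(\vare\log K)$. Thus
\[
 \|\cR A-\cR A'\|_0\lesssim\vare\log^2K=1/\log K .
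\]
Together with \eqref{rem1}, $R_1\geq R_0/2$ and Lemma \ref{gauss}(ii), this gives
\[
 \TV\big(\cN(0,\cR A),\cN(0,R_1)\big)\lesssim\sqrt K/r^3+1/\log K
\]
for every realization. The remaining assertions now follow from \eqref{mix} and \eqref{fixed}.
\proofend

\noindent{\bf Proof of Theorem \ref{wide}.}
We may assume $L>J$. In \eqref{alt} let $a_L,\dots,a_{K+L-1}$ be independent $\cN(0,I/L)$ vectors in the span of $e_0,\dots,e_{L-1}$, and denote them collectively by $a$. Keep the initial curve and $\lambda$ of $\bP$. For $\ell\leq K+L$, the right hand side of \eqref{noarb} exceeds its value under $\bP$ by a polynomial $d_\ell(a)$, which vanishes for $\ell\leq L$.

We remove this difference with the factor $e_L$. For a large number $\mu$, replace $\lambda$ by $\lambda+\mu e_L$ and $\Sigma_\ell$ by $\Sigma_\ell+x_\ell e_L$, where
\[
 x_\ell=\mu-\sqrt{\mu^2-2d_\ell(a)},\qquad \ell\leq K+L .
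\]
We keep $\sigma_\ell=0$ for $\ell\geq K+L$. Since $x_\ell^2/2-\mu x_\ell=-d_\ell$, the new model has the drift of $\bP$ for $\ell<K+L$, and it belongs to $\cM_{L+1}$. If some $x_\ell$ is undefined, take any fixed member of $\cM_{L+1}$ instead. The probability of this tends to zero as $\mu\to\infty$.

In \eqref{recursion}, the vector $Y$ now receives an additional term which is bilinear in $(x_\ell)$ and $(\eta_{k,L})$. Fix $K$ and all the $\eta$. Then $Y$ is a linear function of $a$, which is almost surely surjective because of its triangular form. Condition also on the component of $a$ in the kernel of this function. As $\mu\to\infty$, the perturbed vector, regarded as a function of $Y$, tends to the identity in $C^1$ on every ball. By a change of variables and Scheff\'e's lemma, its law tends to that of $Y$ in total variation.

Given the $\eta$, the law of $Y$ is $\cN(0,\widehat R)$, where
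\[
 \widehat R_{st}=\frac1L\sum_{\ell<L}\ \sum_{h<\min(s,t)}\eta_{s-h,\ell}\,\eta_{t-h,\ell}.
\]
Letting $\mu\to\infty$, we conclude that
\[
 \err_K(\{\bP\},\cM_{L+1})\geq1-\EE\TV\big(\cN(0,\widehat R),\cN(0,R_0)\big).
\]

The matrix $\Xi=R_0^{-1/2}\widehat RR_0^{-1/2}-I$ is the average of $L$ independent copies of a centred symmetric matrix $\Xi_0$. The expectation $\EE(\Xi_0)_{sj}(\Xi_0)_{jt}$ vanishes unless $s=t$ or $j=(s+t)/2$. In these cases it lies between $0$ and $2\min(s,t,j)/(j\sqrt{st})$. Hence $\EE\|\Xi_0\|_F^2\leq4K$, and the row sums of $\EE\Xi_0^2$ are $O(\log K)$. It follows that $\EE\|\Xi\|_F^2\leq4K/L$. Using Lemma \ref{poly}(i), we also get
\[
 \EE\tr\Xi^4\leq\frac{\EE\|\Xi_0\|_F^4}{L^3}+\frac{3\|\EE\Xi_0^2\|_F^2}{L^2}
 \lesssim\frac{K^2}{L^3}+\frac{K\log^2K}{L^2}\to0 .
\]
So $\|\Xi\|_F^2\leq8K/L$ and $\|\Xi\|\leq1/2$ hold together with probability at least $1/2-o(1)$. Lemma \ref{gauss}(iii) gives the first assertion. By Lemma \ref{gauss}(ii) we have $\err_K\geq1-2\sqrt{K/L}$, which gives the second.
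\proofend

\begin{remark}[The bound on the drift]\label{drift}
\textnormal{If the drift were unrestricted, no test would be better than guessing against $L+1$ factors, whatever $K$ and $L$ are. To see this, take $a_\ell=0$ for $\ell\geq L$, and project $\lambda$ onto the span of $e_0,\dots,e_{L-1}$. As in the last proof, one more factor with arbitrarily small volatility produces any prescribed $\alpha_L,\dots,\alpha_{K+L-1}$. Draw these at random so that their deviations from the drift of $\bP$ act as an $\cN(0,R_0)$ vector $Y$ does in \eqref{recursion}. As $\mu\to\infty$, the mixture tends to $\bP$ in total variation by the same change of variables.}
\end{remark}

\noindent{\bf Proof of Theorem \ref{single}.}
Part (ii) follows from Lemma \ref{prior}(c), by using one realization of $A$ in the proof of Theorem \ref{lower}.

For (i), let $n,m,N$ be as in Section \ref{results}. Suppose that along a subsequence there are $\bQ\in\cM_{L+r}$ with $\TV(\bP,\bQ)$ bounded away from one. Under $\bP$ the covariance matrix of $(z',X)$ is invertible and has bounded norm. By Lemma \ref{gauss}(i), its counterpart under $\bQ$ differs from it by $O(1)$ in Frobenius norm, and the smallest eigenvalue of $C_L$ under $\bQ$ is bounded away from zero.

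Under $\bP$ we have $|\langle\tau_h,\sigma_\ell\rangle|\lesssim|\varrho|^{L+h-\ell-1}$ for $\ell<L$. So the cross covariance matrices $H_\ell$ in the proof of Lemma \ref{stat} satisfy $\sum_\ell\|H_\ell\|_F^2=O(1)$ under $\bP$, and hence also under $\bQ$. Consequently, under $\bQ$,
\[
 \Delta=O\Big(\sum_{h<n}\sum_{\ell<L}\langle\tau_h,\sigma_\ell\rangle^2\Big)
 =O\Big(\sum_{\ell<L}\|H_\ell\|_F^2\Big)=O(1).
\]
Lemma \ref{rank} now gives $\|\Gamma^{\bQ}-\Gamma^{\bP}\|_F^2\gtrsim n/m^2\to\infty$, a contradiction.
\proofend

\section*{Appendix B}
\renewcommand{\thesection}{B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

The first three lemmas record known facts in the form in which we use them. The fourth is the estimate behind the exponent $1/5$ in the lower bound. Here $\|F\|_s=(\EE|F|^s)^{1/s}$ for a random variable $F$.

\begin{lemma}\label{poly}
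Let $F$ be a polynomial of degree at most $k$ in independent standard normal variables.
\begin{enumerate}
\item[\textup{(i)}] $\|F\|_s\leq(s-1)^{k/2}\|F\|_2$ for $s\geq2$. The same holds for a real valued polynomial of degree at most $k$ in independent uniform variables on the unit circle and their conjugates.
\item[\textup{(ii)}] If $F\neq0$, then $\PP(|F|\leq\delta\EE|F|)\leq ck\delta^{1/k}$ for all $\delta>0$, with an absolute constant $c$.
\end{enumerate}
\end{lemma}

Part (i) is hypercontractivity. See \cite[Chapter 5]{Jan} for the Gaussian case. The circle case follows by tensorization from Weissler's theorem \cite{Wei} on the Poisson semigroup. Part (ii) is due to Carbery and Wright \cite[Theorem 8]{CW}.

\begin{lemma}\label{wick}
Let $\xi$ be a standard normal vector and $\bar\xi=(\xi^\top,1)^\top$. For a tensor $F$ of order $k\leq4$ put
\[
 \cW(F)=\sum F_{i_1\dots i_k}\,{:}\,\bar\xi_{i_1}\cdots\bar\xi_{i_k}{:}\,,
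\]
where the colons denote the Wick product of the nonconstant factors. Then $\EE\cW(F)^2\leq c\sum F_{i_1\dots i_k}^2$ with an absolute constant $c$. If $F,F'$ are symmetric matrices and the last row of $F'$ vanishes, then
\[
 \cW(F)\cW(F')=\cW(F\otimes F')+4\,\cW(FF')+2\tr FF' ,
\]
and the two Wick polynomials on the right are centred.
\end{lemma}

\noindent{\bf Proof.}
Split the sum into $2^k$ parts according to the positions of the constant factors. A part of degree $j$ has second moment at most $j!$ times the sum of its squared coefficients. The identity is the multiplication formula for Wick products, in which the constant coordinate cannot be contracted. Both facts are in \cite[Chapter 3]{Jan}. Every term of the two Wick polynomials contains a nonconstant factor, so they are centred.
\proofend

\begin{lemma}\label{gauss}
Let $t$ be the total variation distance between two normal laws with covariance matrices $\Gamma_0>0$ and $\Gamma_1$. Put $\Xi=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I$.
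\begin{enumerate}
\item[\textup{(i)}] If $t\leq1-\delta$, then $I+\Xi\geq cI$ and $\|\Xi\|_F\leq1/c$, where $c>0$ depends only on $\delta>0$.
\item[\textup{(ii)}] If the means agree, then $t\leq\|\Xi\|_F$.
\item[\textup{(iii)}] If the means agree and $\|\Xi\|\leq1/2$, then $1-t\geq\frac12\exp(-\|\Xi\|_F^2)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
Let $x_i\geq-1$ be the eigenvalues of $\Xi$. The Hellinger affinity $a$ of the two laws satisfies
\[
 a^4\leq\prod_i\Big(1-\frac{x_i^2}{(2+x_i)^2}\Big),
\]
with equality if the means agree. The three assertions follow from the inequalities $1-t\leq a$, $t^2\leq1-a^2$ and $1-t\geq a^2/2$, respectively.
\proofend

\begin{lemma}\label{phase}
Let $h_\nu$, $|\nu|<N$, be complex $2\times2$ matrices with $h_{-\nu}=h_\nu^*$ and $h_0=0$. Let $u_1,\dots,u_N$ be independent and uniform on the unit circle, and put $\mathbf H_u=(u_j\overline u_{j'}h_{j-j'})_{j,j'\leq N}$. Suppose that
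\[
 \|\mathbf H_u\|\leq c/q,\qquad\sum_\nu\|h_\nu\|_F^2\leq c/q^2,\qquad\sum_\nu\|h_\nu\|_F^4\leq c/q^5 .
\]
If $\delta=N/q^5$ is small enough, then the circular complex normal laws satisfy
\[
 \TV\big(\EE\cN_{\CC}(0,I+\mathbf H_u),\,\cN_{\CC}(0,I)\big)\lesssim\sqrt\delta .
\]
All constants depend only on $c$.
\end{lemma}

\noindent{\bf Proof.}
If $\delta$ is small, then $q$ is large, and we may assume $\|\mathbf H_u\|\leq1/2$. Let $u'$ be an independent copy of $u$. Gaussian integration shows that the $\chi^2$-divergence of the mixture satisfies
\[
 1+\chi^2=\EE\det(I-\mathbf H_u\mathbf H_{u'})^{-1}.
\]
The determinant depends only on the ratios $u_j/u'_j$, so we may replace $u'$ by the vector $\mathbf 1$ of ones. Put $F_k=\tr(\mathbf H_u\mathbf H_{\mathbf 1})^k$. These numbers are real, and $|F_k|\leq2N(c/q)^{2k}$. Hence
\[
 -\log\det(I-\mathbf H_u\mathbf H_{\mathbf 1})=F_1+F_2/2+O(\delta).
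\]

First, $F_1=\sum_{j\neq j'}u_j\overline u_{j'}\tr(h_{j-j'}h_{j'-j})$ is centred, and
\[
 \EE F_1^2\leq N\sum_\nu\|h_\nu\|_F^4\lesssim\delta .
\]
By Lemma \ref{poly}(i), $\|F_1\|_s\lesssim s\sqrt\delta$ for $s\geq2$.

Next,
\[
 F_2=\sum u_{j_1}\overline u_{j_2}u_{j_3}\overline u_{j_4}
 \tr(h_{j_1-j_2}h_{j_2-j_3}h_{j_3-j_4}h_{j_4-j_1}).
\]
Since $h_0=0$, the sets $\{j_1,j_3\}$ and $\{j_2,j_4\}$ are disjoint in every nonzero term. So $F_2$ is centred, and each monomial occurs at most four times. Therefore
\[
 \EE F_2^2\leq4N\Big(\sum_\nu\|h_\nu\|_F^2\Big)^4\lesssim\delta q^{-3}.
\]
This gives $\|F_2\|_s\lesssim s^2\delta^{1/2}q^{-3/2}$. We also have $|F_2|\lesssim N/q^4=\delta q$. The geometric mean of these two bounds yields $\|F_2\|_s\lesssim s\sqrt\delta$.

Expanding the exponential, we obtain for small $\delta$ and some constant $c'$
\[
 \EE\ee^{F_1+F_2/2}\leq1+\sum_{s\geq2}\frac{(c's\sqrt\delta)^s}{s!}=1+O(\delta).
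\]
Thus $\chi^2\lesssim\delta$, and the lemma follows from $\TV\leq\sqrt{\chi^2}$.
\proofend

\end{document}
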